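# Cooperative behavior of sparse systems of sets, functions and relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alliedness and synergy are symmetric conditions on two sets which lead to error bounds and calculus rules. We characterize both for sparse pairs, that is, for products of arbitrary closed sets of bounded dimension along two different partitions of the coordinates. In general such sets are neither convex nor normally compact. Suppose the interaction graph has subexponential growth. Then the pair is transversal in one, or in all, of the spaces $\ell^p$, $1\le p\le\infty$, if and only if none of its local limits carries a bounded abnormal multiplier. In that case an exponentially localized error bound holds, and we determine its exact rate. Synergy amounts to the same criterion imposed only at infinity, and it obeys a Fredholm alternative. The growth assumption is necessary for the criterion to be valid for all constraints. As applications, we characterize Lipschitz shadowing which is stable under forcing, for arbitrary closed relations in $\mathbb R^m$ near a compact set, and we study translation invariant pairs. For these, synergy reduces to a plane wave test when the normal cones are convex, whereas it is undecidable for unions of half-spaces on $\mathbb Z^2$.

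**Key words:** Alliedness, coderivative, error bound, limit multiplier, shadowing, subexponential growth, synergy, transversality

## 1. Sparse pairs

In finite dimensions, the transversality of two closed sets $F,G$ at a common point, say $0$, is decided by the qualification condition

$$\overline N(F,0)\cap(-\overline N(G,0))=\{0\}.\tag{QC}$$

Throughout, $N(S,x)$ is the Fréchet normal cone, and $\overline N(S,x)$ is the set of weak\* limits of sequences of Fréchet normals at points of $S$ converging to $x$. The corresponding subdifferential and coderivative are denoted by $\bar\partial$ and $\bar D^*$. In infinite dimensions (QC) is too weak, already for two subspaces whose sum is dense and not closed. Penot introduced two symmetric conditions to fill the gap.

**Definition 1.1.** ([14]) *Let $F,G$ be closed subsets of a Banach space which contain $0$. Consider sequences $x^n\to0$ in $F$, $y^n\to0$ in $G$, $u^n\in N(F,x^n)$, $v^n\in N(G,y^n)$ with $\|u^n+v^n\|\to0$. The sets are **allied** at $0$ if $\|u^n\|\to0$ for all such sequences. They are **synergetic** at $0$ if this holds whenever, in addition, $(u^n)$ is weak\* null.*

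The sets are *transversal* at $0$ if there are $c,\delta>0$ with the following property: for all $x\in F$, $y\in G$ and $h$, of norms at most $\delta$, there are $x'\in F$, $y'\in G$ with

$$x'-y'=h,\qquad \|x'-x\|+\|y'-y\|\le c\|x-y-h\|.$$

Taking $h=0$ one obtains, for $z$ near $0$, the linear estimate

$$d_{F\cap G}(z)\le (c+1)\big(d_F(z)+d_G(z)\big).\tag{LE}$$

In an Asplund space, alliedness is equivalent to transversality ([7], [8]), and (LE) yields the intersection formula $\overline N(F\cap G,0)\subset\overline N(F,0)+\overline N(G,0)$ ([14], Proposition 2.6). Moreover, synergy and (QC) together imply alliedness ([14], Proposition 3.3).

The difficulty is thus to recognize synergy. The tests in [14] are normal compactness of one of the sets, transversality of convex sets, and finite products of these situations. The partial compactness conditions of [13] are of a related nature. Normal compactness is known to fail for many natural constraints [12]. We consider infinite products, and we allow the two sets to be products along *different* decompositions of the space.

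**Definition 1.2.** *A **pattern** is a set $I$ with two partitions $\mathcal A,\mathcal B$ into finite blocks of bounded cardinality. A **sparse pair** on this pattern is a pair*

$$F=\prod_{a\in\mathcal A}F_a,\qquad G=\prod_{b\in\mathcal B}G_b$$

*of subsets of $\mathbb R^I$, where $F_a\subset\mathbb R^a$ and $G_b\subset\mathbb R^b$ are closed sets containing $0$. We put $F_p=F\cap\ell^p(I)$ and $G_p=G\cap\ell^p(I)$.*

Nothing else is required of the factors. Other base points are reduced to $0$ by translating $F$ and $G$.

**Examples.** 1) *Sparse systems.* Consider constraints $(z_j)_{j\in J_\alpha}\in C_\alpha$ with closed sets $C_\alpha$. Suppose each constraint involves a bounded number of variables and each variable occurs in a bounded number of constraints. Take $I=\{(\alpha,j):j\in J_\alpha\}$ and $F=\prod C_\alpha$, and let $G$ express that the copies of each variable are equal. Nonsmooth equations, inequalities and complementarity conditions are all allowed.

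2) *Relations.* The orbits of a closed multimapping $H:\mathbb R^m\rightrightarrows\mathbb R^m$ form the intersection of two products. One imposes $z_{k+1}\in H(z_k)$ for even $k$, the other for odd $k$.

3) *Families.* A disjoint union of sparse pairs with a common bound on the blocks is a sparse pair. Statements about one pair therefore contain statements about families of finite systems, with constants independent of their size.

Two distinct indices are *adjacent* if they lie in a common block. Let $d$ be the resulting graph distance, infinite between different components, and let $B(i,r)$ denote its closed balls. The function $\beta(r)=\sup_i|B(i,r)|$ is finite and submultiplicative, so that

$$\omega:=\lim_r r^{-1}\log\beta(r)=\inf_{r\geq 1} r^{-1}\log\beta(r)$$

exists. The pattern has *subexponential growth* if $\omega=0$, as is the case for finite range interactions on a lattice $\mathbb Z^\nu$. For $\gamma\ge0$ and $w\in\mathbb R^I$ set

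$$M_\gamma w(i)=\sup_j e^{-\gamma d(i,j)}|w_j|,\qquad \sigma(\gamma)=\sup_i\sum_j e^{-\gamma d(i,j)},$$

where $j$ runs over the component of $i$. For $\gamma>\omega$ the number $\sigma(\gamma)$ is finite, and Schur's test gives

$$\|M_\gamma w\|_p\le\sigma(\gamma)\|w\|_p\qquad(1\le p\le\infty).\tag{1}$$

We write $x_a$ for the restriction of $x$ to a block $a$, and $q$ for the exponent conjugate to $p$. The *formal normal cone* to $F$ at $x\in F$ is

$$\mathbf N(F,x)=\{u\in\mathbb R^I:\ u_a\in\overline N(F_a,x_a)\text{ for all }a\in\mathcal A\}.$$

No summability is imposed. We call $(x,u)$ an *elementary normal* to $F$ if $x\in F$ and $u$ are finitely supported and $u_a\in N(F_a,x_a)$ for all $a$. The same terms apply to $G$.

In finite dimensions we use the following facts from [18], Chapters 6, 8 and 10. The map $\overline N(S,\cdot)$ has a closed graph and commutes with products. One has $\bar\partial d_S(x)\subset\overline N(S,x)$ for $x\in S$. If a finite sum of Lipschitzian functions $f_k$ has a local minimum on $S$ at $x$, then $0\in\sum\bar\partial f_k(x)+\overline N(S,x)$.

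Let $1\le p<\infty$. An elementary normal $(x,u)$ satisfies $u\in N(F_p,x)$. By approximation with elementary normals, and by varying one block at a time, one gets

$$\mathbf N(F,0)\cap\ell^1\subset\overline N(F_p,0),\qquad \overline N(F_p,x)\subset\mathbf N(F,x)\cap\ell^q.\tag{2}$$

If $0$ is a boundary point of infinitely many $F_a$, unit normals carried by distinct blocks form a weak\* null sequence. So $F_p$ is not normally compact as soon as infinitely many of its constraints are active.

The main results, Theorems 3.2 and 4.1, show that when $\omega=0$ the finite dimensional criterion nevertheless survives. Two changes are needed in (QC): the normals must be taken bounded instead of summable, and the local limits of the system must be tested along with the system itself.

## 2. Limit multipliers

The idea of testing local limits comes from linear theory. It goes back to Favard's condition and underlies the Fredholm theory of band operators ([4], [10], [17], and [21] for general metric spaces). The independence of $p$ for lower bounds of localized matrices is proved in [1], [24]. The role of subexponential growth in such questions appears in [22], and a Wiener lemma for smooth nonlinear maps is given in [23].

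We borrow compactness arguments and exponential weights from this circle of ideas. For arbitrary closed sets, solutions can be neither added nor multiplied by cut-off functions, and a continuous solution operator need not exist (Example 6.3). Normals, however, can be multiplied by a different nonnegative number on each block, and we shall work with them.

**Definition 2.1.** *A **limit pattern** of $(I,\mathcal A,\mathcal B)$ is a connected pattern $(I',\mathcal A',\mathcal B')$ together with maps $\varphi_n:I'\to I$ such that:*

*(i) on each finite subset of $I'$, $\varphi_n$ is injective for $n$ large;*

*(ii) each block of $\mathcal A'$ (resp. $\mathcal B'$) is mapped by $\varphi_n$ onto a block of $\mathcal A$ (resp. $\mathcal B$) for $n$ large.*

*It lies **at infinity** if for some, hence every, $i\in I'$ the sequence $(\varphi_n(i))$ eventually leaves each finite subset of $I$.*

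By induction on $r$, the map $\varphi_n$ sends $B(o,r)$ bijectively onto $B(\varphi_n(o),r)$ for $n$ large. Thus $d(\varphi_n(o),\varphi_n(j))=d(o,j)$ for $n$ large, and the growth function of $I'$ is at most $\beta$.

**Definition 2.2.** *A **limit multiplier** of $(F,G)$ is a nonzero vector $u\in\mathbb R^{I'}$ on a limit pattern for which there are $x^n\in F$, $y^n\in G$, $u^n\in\mathbf N(F,x^n)$, $v^n\in\mathbf N(G,y^n)$ with $\|x^n\|_\infty+\|y^n\|_\infty\to0$ and*

$$u^n\circ\varphi_n\to u,\qquad v^n\circ\varphi_n\to-u\quad\text{pointwise on }I'.$$

*It has **rate** $\gamma\ge0$ if $M_\gamma u$ is finite. The **critical rate** $\gamma^*\in[0,\infty]$ is the infimum of the rates of all limit multipliers, with $\inf\emptyset=\infty$.*

Rate $0$ means boundedness. A nonzero element of $\mathbf N(F,0)\cap(-\mathbf N(G,0))$ will be called a *multiplier*. Its restriction to a component on which it is nonzero is a limit multiplier.

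Conversely, suppose a limit pattern does not lie at infinity. Along a subsequence $\varphi_n(o)$ is constant for some $o$. Since balls are finite, along a further subsequence every $\varphi_n(i)$ is eventually constant. The limit map is a bijection of $I'$ onto a component of $I$ which sends blocks onto blocks. As normal cones have closed graphs, *a limit multiplier which does not lie at infinity becomes a multiplier when extended by $0$.*

**Lemma 2.3.** *Let $\|x^n\|_\infty+\|y^n\|_\infty\to0$, $u^n\in\mathbf N(F,x^n)$, $v^n\in\mathbf N(G,y^n)$, $i_n\in I$ and $0\le\gamma_n\to\gamma$. Suppose that $|u^n_{i_n}|=1$ and that, on the component of $i_n$,*

$$|u^n_j|\le2e^{\gamma_nd(i_n,j)},\qquad |u^n_j+v^n_j|\le2n^{-1}e^{\gamma_nd(i_n,j)}.$$

*Then there is a limit multiplier of rate $\gamma$. It lies at infinity if the $i_n$ are distinct.*

*Proof.* Enumerate the component of $i_n$ as $\psi_n(0)=i_n,\psi_n(1),\dots$ in order of nondecreasing distance from $i_n$. The point $\psi_n(k)$ is at distance at most $k$ from $i_n$, so its neighbors have numbers less than $\beta(k+1)$. If $k>0$, one of them has a number less than $k$.

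Pass to a subsequence along which, for all $k,l$, each of the following statements is eventually true or eventually false: $\psi_n(k)$ is defined; $\psi_n(k),\psi_n(l)$ share a block of $\mathcal A$; they share a block of $\mathcal B$. The statements which are eventually true define a connected pattern $I'\subset\mathbb N$. It is a limit pattern for the maps $\varphi_n=\psi_n$, extended arbitrarily where undefined.

Along a further subsequence, $u^n\circ\varphi_n$ converges pointwise to some $u$ with $|u_0|=1$ and $|u_j|\le2e^{\gamma d(0,j)}$. The second assumed inequality gives $v^n\circ\varphi_n\to-u$. $\square$

The absence of limit multipliers forces a pointwise estimate on all nearby normals. No growth assumption is needed for this.

**Proposition 2.4.** *Let $\gamma\ge0$ and suppose no limit multiplier has rate $\gamma$. Then there are $\gamma_1>\gamma$ and $c,\delta>0$ such that*

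$$|u_i|\le c\,M_{\gamma_1}(u+v)(i)\qquad(i\in I)\tag{3}$$

*for all bounded $u\in\mathbf N(F,x)$, $v\in\mathbf N(G,y)$ with $x\in F$, $y\in G$, $\|x\|_\infty\le\delta$, $\|y\|_\infty\le\delta$.*

*Proof.* Suppose not, and set $\gamma_n=\gamma+1/n$. There are bounded formal normals $u^n,v^n$, at points of sup norm at most $1/n$, and indices $k_n$ such that

$$\mu_n:=M_{\gamma_n}u^n(k_n)\ge|u^n_{k_n}|>n\,M_{\gamma_n}(u^n+v^n)(k_n).$$

Choose $i_n$ in the component of $k_n$ with $e^{-\gamma_nd(k_n,i_n)}|u^n_{i_n}|\ge\mu_n/2$. Rescale $u^n,v^n$ so that $|u^n_{i_n}|=1$. For $j$ in this component,

$$|u^n_j|\le\mu_ne^{\gamma_nd(k_n,j)}\le2e^{\gamma_n(d(k_n,j)-d(k_n,i_n))}\le2e^{\gamma_nd(i_n,j)}.$$

The same bounds hold for $n|u^n_j+v^n_j|$. Lemma 2.3 yields a contradiction. $\square$

In the other direction, a limit multiplier can be damped and carried back to the original sets. Let $u$ be a limit multiplier and fix $o\in I'$ with $u_o\ne0$. Let $a(i),b(i)$ be the two blocks containing $i$. Given $\varepsilon\ge0$ and $R\in\mathbb N\cup\{\infty\}$, assign to each block $e$ of $I'$ the weight $\chi_e=\exp(-\varepsilon d(o,e))$ if $d(o,e)\le R$, and $\chi_e=0$ otherwise. Put

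$$\tilde u_i=\chi_{a(i)}u_i,\qquad \tilde v_i=-\chi_{b(i)}u_i.\tag{4}$$

Both $d(o,a(i))$ and $d(o,b(i))$ belong to $\{d(o,i)-1,d(o,i)\}$. Consequently,

$$|\tilde u_i+\tilde v_i|\le(e^\varepsilon-1)|\tilde u_i|\qquad\text{if }R=\infty.\tag{5}$$

**Lemma 2.5.** *Let $R<\infty$ and $J=B(o,R+1)$. For $n$ large there are elementary normals $(\hat x^n,\hat u^n)$ to $F$ and $(\hat y^n,\hat v^n)$ to $G$, supported in $\varphi_n(J)$, such that $\|\hat x^n\|_1+\|\hat y^n\|_1\to0$ and*

$$\hat u^n\circ\varphi_n\to\tilde u,\qquad\hat v^n\circ\varphi_n\to\tilde v\qquad\text{on }J.$$

*Proof.* All blocks of nonzero weight lie in $J$, on which $\varphi_n$ is eventually injective. Let $a\in\mathcal A'$ be such a block. On $\varphi_n(a)$, approximate the pair $(x^n,u^n)$ of Definition 2.2 within $1/n$ by a point of $F_{\varphi_n(a)}$ and a Fréchet normal at that point. Multiply this normal by $\chi_a$. On the remaining blocks of $\mathcal A$ take the point $0$ and the normal $0$. Proceed in the same way for $G$. $\square$

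**Proposition 2.6.** *Suppose $\omega=0$ and there is a bounded limit multiplier. For each $p\in[1,\infty]$ there are elementary normals $(x^k,u^k)$ to $F$ and $(y^k,v^k)$ to $G$ with*

$$\|x^k\|_p+\|y^k\|_p\to0,\qquad\|u^k\|_q=1,\qquad\|u^k+v^k\|_q\to0.$$

*If the limit multiplier lies at infinity, the $u^k$ can be taken with disjoint supports.*

*Proof.* For $\varepsilon>0$ and $R=\infty$ the vectors (4) belong to $\ell^1(I')$, because $u$ is bounded and $\omega=0$. They are therefore the limits in $\ell^q$ of the vectors obtained with finite $R$. By (5), for some finite $R$ one has

$$\|\tilde u+\tilde v\|_q<2(e^\varepsilon-1)\|\tilde u\|_q.$$

The normals of Lemma 2.5 satisfy the same inequality for $n$ large. Take $\varepsilon=1/k$, choose $n$ large in terms of $k$, and normalize. At infinity, $n$ can also be chosen so that $\varphi_n(J)$ misses the supports already used. $\square$

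## 3. Allied sparse sets

The following strengthening of transversality says that a violation of the constraints can be repaired essentially where it occurs.

**Definition 3.1.** *Let $\gamma>0$. A sparse pair satisfies the **localized estimate** $(LE_\gamma)$ if there are $c,\delta>0$ such that for all $x\in F$, $y\in G$, $h\in\mathbb R^I$, of sup norms at most $\delta$, there are $x'\in F$, $y'\in G$ with $x'-y'=h$ and*

$$|x'_i-x_i|+|y'_i-y_i|\le c\,M_\gamma(x-y-h)(i)\qquad(i\in I).\tag{6}$$

**Theorem 3.2.** *Let $(F,G)$ be a sparse pair on a pattern of subexponential growth. The following assertions are equivalent. In particular, each of (a) and (b) holds for all the indicated values of $p$ as soon as it holds for one.*

*(a) $F_p$ and $G_p$ are allied at $0$ $(1\le p<\infty)$.*

*(b) $F_p$ and $G_p$ are transversal at $0$ $(1\le p\le\infty)$.*

*(c) There is no bounded limit multiplier.*

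*(d) The estimate $(LE_\gamma)$ holds for some $\gamma>0$.*

*Moreover, $(LE_\gamma)$ holds whenever $0<\gamma<\gamma^*$ and fails whenever $\gamma>\gamma^*$.*

Thus the best decay rate of corrections equals the least growth rate of limit multipliers. Exponential decay of sensitivity has been obtained for smooth programs on graphs under second order sufficiency and linear independence assumptions [20]. Theorem 3.2 concerns feasibility, needs no smoothness and is an equivalence. It also covers $\ell^1$ and $\ell^\infty$, which are not Asplund spaces.

The theorem follows from the results of Section 2 and two further propositions. The minimization argument in the first one is classical (see [7] and [14], Proposition 3.8). Here it is applied to finite subsystems, with a norm built from the residual.

**Proposition 3.3.** *Suppose $\omega=0$ and the conclusion of Proposition 2.4 holds with constants $\gamma_1,c,\delta$. Then $(LE_\gamma)$ holds for $0<\gamma<\gamma_1$.*

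*Proof.* Put $c_1=c\,\sigma(\gamma_1-\gamma)$, $c_2=c_1+2$ and $\delta_0=\delta/(1+3c_2)$. Let $x,y,h$ have sup norms at most $\delta_0$, and set $\rho=M_\gamma(x-y-h)$.

Components can be treated separately, and nothing has to be done on those where $x-y=h$. So assume that $I$ is connected and $x-y\neq h$. Then

$$0<\rho_i\le3\delta_0,\qquad\rho_i\le e^{\gamma d(i,j)}\rho_j.$$

For finitely supported normals $u,v$ as in (3) it follows that

$$\sum_i\rho_i|u_i|\le c\sum_{i,j}e^{-(\gamma_1-\gamma)d(i,j)}\rho_j|u_j+v_j|\le c_1\sum_j\rho_j|u_j+v_j|.\tag{7}$$

Let $J\subset I$ be finite. Endow $\mathbb R^J$ with the norm $\|\xi\|=\max_i|\xi_i|/\rho_i$, whose dual norm is $\|u\|_*=\sum_i\rho_i|u_i|$. Let

$$F^J=\{\xi\in\mathbb R^J:\ \xi_a\in F_a\text{ for all }a\in\mathcal A\text{ with }a\subset J\},$$

and define $G^J$ likewise. With $x,y,h$ restricted to $J$, the coercive convex function

$$(\xi,\eta)\mapsto\|\xi-\eta-h\|+c_2^{-1}\max(\|\xi-x\|,\|\eta-y\|)$$

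attains its minimum on $F^J\times G^J$ at some $(\xi,\eta)$. Its value at $(x,y)$ is at most $1$. Hence

$$|\xi_i-x_i|\le c_2\rho_i,\qquad|\eta_i-y_i|\le c_2\rho_i\qquad(i\in J).\tag{8}$$

In particular $\xi$ and $\eta$ have sup norms at most $\delta$.

Suppose $\xi-\eta\ne h$. The optimality condition provides $g,\alpha,\alpha'$ with $\|g\|_*=1$, $\|\alpha\|_*+\|\alpha'\|_*\le c_2^{-1}$ and

$$u:=-g-\alpha\in\overline N(F^J,\xi),\qquad v:=g-\alpha'\in\overline N(G^J,\eta).$$

Extended by $0$, the vector $u$ is a formal normal to $F$ at the point which equals $\xi$ on the blocks of $\mathcal A$ contained in $J$ and $0$ elsewhere. The analogous statement holds for $v$. Then (7) gives $1-c_2^{-1}\le c_1c_2^{-1}$, contrary to the choice of $c_2$. Thus $\xi-\eta=h$ on $J$.

Extend $\xi,\eta$ by $x,y$ outside $J$, and let $J$ increase to $I$. By (8) there is a pointwise cluster point $(x',y')$. It lies in $F\times G$, because the factors are closed. It satisfies $x'-y'=h$, and (6) holds with the constant $2c_2$. $\square$

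**Proposition 3.4.** *Let $(x,u)$ and $(y,v)$ be elementary normals to $F$ and $G$.*

*(i) If $F_p,G_p$ are transversal with constants $c,\delta$ and $\|x\|_p+\|y\|_p<\delta$, then $\|u\|_q\le c\|u+v\|_q$.*

*(ii) If $(LE_\gamma)$ holds with constants $c,\delta$ and $\|x\|_\infty+\|y\|_\infty<\delta$, then $|u_i|\le c\sum_je^{-\gamma d(i,j)}|u_j+v_j|$ for all $i$.*

*Proof.* Let $g$ be finitely supported and let $t>0$ be small. Apply the assumption with $h=x-y+tg$. The resulting increments $x'-x$ and $y'-y$ are $O(t)$ in the sup norm. Only finitely many blocks meet the supports of $u$ and $v$, so the definition of Fréchet normals gives

$$\begin{aligned}t\langle u,g\rangle&=\langle u,x'-x\rangle+\langle v,y'-y\rangle-\langle u+v,y'-y\rangle\\&\le o(t)+|\langle u+v,y'-y\rangle|.\end{aligned}$$

In case (i) the last term is at most $ct\|g\|_p\|u+v\|_q$. In case (ii) let $g$ be plus or minus the $i$-th unit vector, so that $|y'_j-y_j|\le cte^{-\gamma d(i,j)}$. In both cases, divide by $t$ and let $t\to0$. $\square$

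*Proof of Theorem 3.2.* Assume (c). Proposition 2.4 with $\gamma=0$ and Proposition 3.3 give (d). By (1), assertion (d) implies (b) for every $p$. Also, (1) and (3) give

$$\|u\|_q\le c\,\sigma(\gamma_1)\|u+v\|_q\tag{9}$$

for bounded formal normals at points of sup norm at most $\delta$. In view of (2), this proves (a) for every $p$.

If (c) fails, Proposition 2.6 shows that (a) fails for every $p$. Together with Proposition 3.4 (i), it shows that (b) fails for every $p$. The equivalences are proved.

If $0<\gamma<\gamma^*$, no limit multiplier has rate $\gamma$, and Propositions 2.4 and 3.3 give $(LE_\gamma)$.

Finally, suppose that $(LE_\gamma)$ holds and that some limit multiplier $u$ has rate $\gamma'<\gamma$. Use (4) with $\varepsilon=0$ and $R$ finite. Then $\tilde u_o=u_o$. The vector $\tilde u+\tilde v$ vanishes outside the sphere of radius $R+1$ about $o$, and on that sphere it is bounded in modulus by $|u|$. Apply Proposition 3.4 (ii) at $\varphi_n(o)$ to the normals of Lemma 2.5, and let $n\to\infty$. We obtain

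$$0<|u_o|\le c\,\beta(R+1)\,e^{-(\gamma-\gamma')(R+1)}M_{\gamma'}u(o).$$

The right side tends to $0$ as $R\to\infty$, a contradiction. Hence $\gamma\le\gamma^*$. $\square$

## 4. Synergetic sparse sets

For sparse pairs, synergy is related to transversality as having a range of finite codimension is related to surjectivity.

**Theorem 4.1.** *Let $(F,G)$ be a sparse pair on a pattern of subexponential growth, and let $1\le p<\infty$. The following assertions are equivalent. In particular, (a) does not depend on $p$.*

*(a) $F_p$ and $G_p$ are synergetic at $0$.*

*(b) There is no bounded limit multiplier at infinity.*

*(c) There is a set $\widetilde F$, obtained from $F$ by replacing finitely many factors $F_a$ by $\mathbb R^a$, such that $(\widetilde F,G)$ satisfies the conditions of Theorem 3.2.*

*Proof.* A bounded sequence with disjoint supports is weak\* null in $\ell^q$. So (a) implies (b) by Proposition 2.6.

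Assume (b). We claim that there are a finite set $J$ and $c,\delta>0$ such that $\|u\|_\infty\le c\|u+v\|_\infty$ whenever $u,v$ are bounded formal normals to $F,G$ at points of sup norm at most $\delta$ and $u$ vanishes on $J$.

Suppose not. We choose inductively a counterexample $u^n,v^n$ for $c=n$, $\delta=1/n$, $J=\{i_1,\dots,i_{n-1}\}$, and then an index $i_n$ with $|u^n_{i_n}|\ge\|u^n\|_\infty/2>0$. The $i_n$ are distinct. After rescaling, Lemma 2.3 with $\gamma_n=0$ contradicts (b). This proves the claim.

Let $\widetilde F$ be obtained by freeing the blocks of $\mathcal A$ which meet $J$. A formal normal to $\widetilde F$ at $x$ vanishes on these blocks. It is also a formal normal to $F$, at the point obtained from $x$ by putting $0$ on them. By the claim and (2), $\widetilde F_1$ and $G_1$ are allied. Thus (c) holds.

Assume (c), and let $J_1$ be the union of the freed blocks. Take sequences as in Definition 1.1, with $(u^n)$ weak\* null. Let $\check u^n$ be $u^n$ with its coordinates in $J_1$ replaced by $0$. Since $J_1$ is finite, $\|u^n-\check u^n\|_q\to0$. Moreover $\check u^n\in\mathbf N(\widetilde F,x^n)$. Inequality (9) for $(\widetilde F,G)$ gives $\|\check u^n\|_q\to0$, and (a) follows. $\square$

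The sufficient condition of [14], Proposition 3.3, now turns out to be necessary for these pairs.

**Corollary 4.2.** *Suppose $\omega=0$ and $1\le p<\infty$. If $F_p,G_p$ are synergetic at $0$, there are a finite set $J_1$ and $c,\gamma>0$ such that every bounded multiplier satisfies*

$$|u_i|\le c\|u\|_\infty e^{-\gamma d(i,J_1)}\qquad(i\in I).$$

*In that case, either the conditions of Theorem 3.2 hold or there is such an exponentially decaying multiplier, but not both. Consequently $F_p,G_p$ are allied at $0$ if and only if they are synergetic at $0$ and satisfy (QC).*

*Proof.* Keep the notation of the preceding proof. Apply (3) for $(\widetilde F,G)$ to the normals $\check u$ and $-u$. Their sum is supported in $J_1$, which gives the decay.

If the conditions of Theorem 3.2 fail, there is a bounded limit multiplier. By synergy it does not lie at infinity, so it yields a bounded multiplier. This multiplier belongs to $\ell^1$, and by (2) it violates (QC). If the conditions hold, there is no bounded multiplier, and (QC) follows from (2). $\square$

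The assumption $\omega=0$ cannot be weakened for any pattern.

**Theorem 4.3.** *Let a pattern with $\omega>0$ and an exponent $1<p<\infty$ be given. There is a sparse pair of linear subspaces on this pattern which has no bounded limit multiplier, while $F_p,G_p$ are not synergetic at $0$ and satisfy neither (LE) nor the intersection formula.*

*Proof.* We first construct a map $T:I\to I$ with $d(i,Ti)\le1$ and

$$\limsup_r\ \sup_j|T^{-r}(j)|^{1/r}>1.\tag{10}$$

To *contract* a ball or a component towards a center $o$ means to fix $o$ and to move each of its other points one step closer to $o$.

If $\limsup_r|B(o,r)|^{1/r}>1$ for some $o$, contract the component of $o$. Otherwise choose balls $B(o_r,r)$ with $\beta(r)\ge e^{\omega r}$ elements. A given $j$ lies in only finitely many of them, since $j\in B(o_r,r)$ implies $|B(j,2r)|\ge e^{\omega r}$. Hence infinitely many of these balls are pairwise disjoint, and we contract each of those. Elsewhere let $T$ be the identity. In both cases (10) holds.

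The operator $Pw=w\circ T$ is bounded and positive on $\ell^q$, and $\|P^r\|\ge\sup_j|T^{-r}(j)|^{1/q}$. Its spectral radius is therefore $1/\theta$ for some $\theta\in\,]0,1[$. The spectral radius of a positive operator on a Banach lattice belongs to the spectrum ([19], Chapter V). As a boundary point of the spectrum, it is an approximate eigenvalue. Thus there are real unit vectors $w^n$ with $\|w^n-\theta Pw^n\|_q\to0$. The equation $w=\theta Pw$ has no nonzero bounded solution, so $(w^n)$ is weakly null.

For each block $e$ of either partition let

$$K_e=\{u\in\mathbb R^e:\ u_i=\theta u_{Ti}\text{ whenever }i\in e\text{ and }Ti\in e\}.$$

Take $F_a=K_a^\perp$ and $G_b=K_b^\perp$. The formal normal cones are then $K=\prod K_a$ and $L=\prod K_b$ at every point. For each $i$, the relation $u_i=\theta u_{Ti}$ is imposed in $K$ or in $L$. Passing to the limit, every limit multiplier satisfies $|u_i|\le\theta\max_{j\in B(i,1)}|u_j|$ for all $i$. So none is bounded.

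Up to relabeling, only finitely many linear systems occur in the definition of the $K_e$. The distance to $K_e$ is thus bounded by a fixed multiple of the residual of its system. Hence there are $u^n\in K\cap\ell^q$ and $v^n\in L\cap\ell^q$ with $\|u^n-w^n\|_q\to0$ and $\|v^n+w^n\|_q\to0$. Synergy fails.

The closed subspaces $K\cap\ell^q$ and $L\cap\ell^q$ meet only at $0$, so these sequences also show that their sum is not closed. It is therefore strictly smaller than $(F_p\cap G_p)^\perp$. The intersection formula fails, and so does (LE). $\square$

## 5. Sparse sums of functions

The case $p=1$ of Theorem 3.2 gives multiplier rules for costs whose gradients are merely bounded, as in undiscounted problems with an infinite horizon.

**Theorem 5.1.** *Suppose $\omega=0$ and $(F,G)$ has no bounded limit multiplier. Let $f_a:\mathbb R^a\to\mathbb R$, $a\in\mathcal A$, be Lipschitzian with a common rate, with $f_a(0)=0$. Suppose $0$ is a local minimizer of $\sum_af_a(z_a)$ on $F_1\cap G_1$. Then there are bounded vectors $w,u,v$ with*

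$$w_a\in\bar\partial f_a(0)\ \ (a\in\mathcal A),\qquad u\in\mathbf N(F,0),\qquad v\in\mathbf N(G,0),\qquad w+u+v=0.$$

*For each $\gamma\in\,]0,\gamma^*[$ they satisfy $|u_i|+|v_i|\le c_\gamma M_\gamma w(i)$ for all $i$, where $c_\gamma$ depends only on $F,G,\gamma$.*

*Proof.* The cost is Lipschitzian on $\ell^1$, and (LE) holds in $\ell^1$. The distance to $F_1$ is the sum of the $\ell^1$ distances to its factors, and likewise for $G_1$. By exact penalization ([5], Proposition 2.4.3), for some $\lambda>0$ the function

$$z\mapsto\sum_af_a(z_a)+\lambda\sum_ad_{F_a}(z_a)+\lambda\sum_bd_{G_b}(z_b)$$

has a local minimum at $0$ on $\ell^1$.

Restrict it to the vectors supported in a finite set $J$, and apply the finite dimensional sum rule. This gives $w^J,u^J,v^J$ with sum $0$, bounded independently of $J$, which satisfy the required inclusions on all blocks contained in $J$. Take a pointwise cluster point as $J$ increases to $I$. The last assertion follows from Proposition 2.4. $\square$

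By (1), the multipliers belong to $\ell^q$ when the Lipschitz rates of the $f_a$ do. For a problem in discrete time $k\geq 0$ with discounted costs they decay exponentially, which is a transversality condition at infinity.

As in [14], Section 4, epigraphs give a symmetric statement. Let $f_a$ on $\mathbb R^a$ and $g_b$ on $\mathbb R^b$ be lower semicontinuous, with values in $\mathbb R\cup\{\infty\}$, and let them vanish at $0$. Adjoin to each block a new index, which forms a singleton block of the other partition. The *epigraphical pair* has the factors $\operatorname{epi}f_a$ and $\operatorname{epi}g_b$ on the enlarged blocks, and the factor $\mathbb R$ on the new singletons. Its growth is subexponential if $\omega=0$. Its limit multipliers vanish on the new indices, so only horizontal limits of normals are involved.

**Corollary 5.2.** *Suppose $\omega=0$ and the epigraphical pair has no bounded limit multiplier. Suppose $0$ minimizes $\sum f_a+\sum g_b$ locally, in the sense that $\sum t_a+\sum t_b\ge0$ for all $(z,t)$ of small $\ell^1$ norm with $t_a\ge f_a(z_a)$ and $t_b\ge g_b(z_b)$. Then there is a bounded $u$ with $u_a\in\bar\partial f_a(0)$ and $-u_b\in\bar\partial g_b(0)$ for all $a,b$.*

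*Proof.* Apply Theorem 5.1 to the epigraphical pair, taking the sum of the new coordinates as the cost. On each new index the normal to the singleton factor is $0$, so the normal to the epigraph has the component $-1$. On the old indices the two normals are opposite. $\square$

## 6. Invariant pairs and iterated multimappings

For systems with translation symmetry the limit patterns can be dispensed with. Let $I=\mathbb Z^\nu\times\{1,\dots,m\}$ with $\nu\geq 1$. We regard the elements of $\mathbb R^I$ as families $(x_k)_{k\in\mathbb Z^\nu}$ in $\mathbb R^m$, the latter carrying the maximum norm. We call $(F,G)$ an *invariant pair* if $F,G$ are products of closed sets along two partitions into finite blocks, and the partitions and the factors are invariant under the translations of $\mathbb Z^\nu$. Here the factors need not contain $0$. The blocks have bounded diameter, so $\omega=0$.

**Theorem 6.1.** *Let $(F,G)$ be an invariant pair and let $W\subset\mathbb R^m$ be compact. Put*

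$$\Omega_\delta=\{(x,y)\in F\times G:\ \sup_kd_W(x_k)\le\delta,\ \|x-y\|_\infty\le\delta\}.$$

*The following assertions are equivalent.*

*(a) For each $z\in F\cap G$ with values in $W$, one has $\mathbf N(F,z)\cap(-\mathbf N(G,z))\cap\ell^\infty=\{0\}$.*

*(b) There are $c,\delta>0$ such that for all $(x,y)\in\Omega_\delta$ and $\|h\|_\infty\le\delta$ there are $x'\in F$, $y'\in G$ with $x'-y'=h$ and $\|x'-x\|_\infty+\|y'-y\|_\infty\le c\|x-y-h\|_\infty$.*

*(c) For some $\gamma>0$, assertion (b) holds with the pointwise estimate (6).*

*Proof.* Clearly (c) implies (b). If (b) holds, then for each $z$ as in (a) the pair $(F-z,G-z)$ is transversal in $\ell^\infty$. So (a) follows from Theorem 3.2.

Assume (a). The sets $\Omega_\eta$ are translation invariant and compact for pointwise convergence. We claim that, for some $\eta>0$,

$$\mathbf N(F,x)\cap(-\mathbf N(G,y))\cap\ell^\infty=\{0\}\qquad\text{for all }(x,y)\in\Omega_\eta.\tag{11}$$

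Otherwise take counterexamples $u^n$ for $\eta=1/n$. Normalize and translate them so that $\|u^n\|_\infty=1$ and $|u^n_0|\ge1/2$. A pointwise cluster point contradicts (a).

Form the disjoint union of the sparse pairs $(F-x,G-y)$ over all $(x,y)\in\Omega_\eta$. Its pattern has subexponential growth. Suppose it has a bounded limit multiplier $u$, and fix $o\in I'$. For each $i$, the index $\varphi_n(i)$ eventually lies in the same copy as $\varphi_n(o)$, say the copy labeled $(\bar x^n,\bar y^n)$.

After translations we may assume that $\varphi_n(o)$ lies over $0\in\mathbb Z^\nu$. Along a subsequence, $(\bar x^n,\bar y^n)$ converges pointwise to some $(x,y)\in\Omega_\eta$, and each $\varphi_n(i)$, viewed in $I$, is eventually constant. This identifies $I'$ with a component of $I$. Since normal cones have closed graphs, $u$ extended by $0$ contradicts (11).

By Theorem 3.2 the union satisfies $(LE_\gamma)$ for some $\gamma>0$. Apply this estimate at the points $0,0$, with the right-hand side $h-(x-y)$ on the copy labeled $(x,y)$ and $0$ on the others. For $\delta$ small this gives (c). $\square$

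Let $H:\mathbb R^m\rightrightarrows\mathbb R^m$ have a closed graph. Given a sequence $e=(e_k)_{k\in\mathbb Z}$, an *$e$-orbit* is a sequence with $\xi_{k+1}\in H(\xi_k)+e_{k+1}$ for all $k\in\mathbb Z$. An *orbit* is a $0$-orbit. An *adjoint orbit* along an orbit $z$ is a sequence with

$$z^*_k\in\bar D^*H(z_k,z_{k+1})(z^*_{k+1})\qquad(k\in\mathbb Z).$$

**Corollary 6.2.** *For a compact set $W\subset\mathbb R^m$ the following assertions are equivalent.*

*(a) No orbit contained in $W$ has a nonzero bounded adjoint orbit.*

*(b) There are $c,\delta>0$ with the following property. If $\|e\|_\infty\le\delta$, $\|e'\|_\infty\le\delta$ and $\xi$ is an $e$-orbit with $\sup_kd_W(\xi_k)\le\delta$, then some $e'$-orbit $\xi'$ satisfies $\|\xi'-\xi\|_\infty\le c\|e'-e\|_\infty$.*

*(c) For some $\gamma>0$, assertion (b) holds with $|\xi'_k-\xi_k|\le c\sup_l\exp(-\gamma|k-l|)\,|e'_l-e_l|$ for all $k$.*

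*Proof.* Let $F$ impose $x_{k+1}\in H(x_k)$ for even $k$, and let $G$ impose $y_{k+1}\in H(y_k)$ for odd $k$. Grouping consecutive times in pairs makes $(F,G)$ an invariant pair. Set

$$\xi_k=x_k\ \ (k\text{ even}),\qquad\xi_k=y_k\ \ (k\text{ odd}),\qquad e_k=(-1)^k(x_k-y_k).$$

This is a bijection of $F\times G$ onto the set of pairs $(\xi,e)$ in which $\xi$ is an $e$-orbit. Furthermore, $u\in\mathbf N(F,z)\cap(-\mathbf N(G,z))$ exactly when $z_k^*=(-1)^ku_k$ is an adjoint orbit along $z$. The graph distance between indices over the times $k,l$ differs from $|k-l|$ by at most $1$. Apply Theorem 6.1 with the compact set $W\times W$. $\square$

For $e'=0$, assertion (b) is the Lipschitz shadowing property near $W$. The equivalence concerns its version which is stable under a small forcing $e'$. For a diffeomorphism of a compact manifold, the absence of nonzero bounded cotangent orbits characterizes Axiom A with strong transversality (Mañé [11]). In that smooth case Lipschitz shadowing alone already implies the condition [16]. For multimappings, sufficient conditions for shadowing based on hyperbolic splittings are given in [15]. Corollary 6.2 assumes no splitting, continuity or convexity.

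**Example 6.3.** On $\mathbb C=\mathbb R^2$ let $H(z)=2z^2/|z|$ and $H(0)=0$. Away from $0$ the derivative has singular values $2$ and $4$. Since $H$ is even, positively homogeneous and onto, its graph has no nonzero Fréchet normal at the origin. Hence adjoint orbits satisfy $|z_k^*|\ge2|z_{k+1}^*|$ in the Euclidean norm, and (a) holds for every $W$.

If $e'$ is supported at time $1$, a bounded $e'$-orbit must satisfy $H(\xi'_0)=-e'_1$. So $\xi'$ cannot be chosen continuously in $e'$ near $0$. Moreover, the Clarke normal cone to the graph at the origin is the whole space, so the criterion would be lost by convexification.

We finally examine how the criterion can be checked for an invariant pair with $0\in F\cap G$. For an integer $R\ge1$, let $\kappa(R)\in[0,\infty]$ be the best constant in the inequality $\|u\|_\infty\le\kappa\|u+v\|_\infty$, for $u\in\mathbf N(F,0)$ and $v\in\mathbf N(G,0)$ supported in a common ball of radius $R$. This is a finite dimensional quantity.

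**Corollary 6.4.** *For an invariant pair with $0\in F\cap G$ and $1\le p<\infty$, the following assertions are equivalent.*

*(a) $F_p,G_p$ are synergetic at $0$.*

*(b) $F_p,G_p$ are allied at $0$.*

*(c) There is no bounded multiplier.*

*(d) $\kappa(R)<R$ for some $R$.*

*Proof.* A bounded multiplier gives a bounded limit multiplier at infinity, with translations as the maps $\varphi_n$. So (a) implies (c) by Theorem 4.1. Theorem 6.1 with $W=\{0\}$ and Theorem 3.2 show that (c) implies (b), which implies (a). Under (b) the numbers $\kappa(R)$ are bounded by (9), so (d) holds.

Let $u$ be a multiplier with $\|u\|_\infty=1$. Use (4) with the weights $\chi_e=\max(0,1-d(o,e)/R)$. The resulting normals are supported in $B(o,R)$, and $\|\tilde u+\tilde v\|_\infty\le1/R$. Thus $\kappa(R)\ge R|u_o|$ for every $o$, and (d) fails. $\square$

With convex normal cones a much smaller class of test vectors suffices. The result resembles the eigenvector tests for the controllability of convex processes [2]. A *plane wave* is a family $u_k=\operatorname{Re}(e^{\mathrm ik\cdot\vartheta}\zeta)$ with $\vartheta\in\mathbb R^\nu$ and $\zeta\in\mathbb C^m$. Constant families are plane waves.

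**Proposition 6.5.** *In the situation of Corollary 6.4, suppose all the cones $\overline N(F_a,0)$ and $\overline N(G_b,0)$ are convex. Then its conditions hold if and only if no multiplier is a plane wave.*

*Proof.* Necessity is clear. Suppose no multiplier is a plane wave, and write $K=\mathbf N(F,0)$, $L=\mathbf N(G,0)$. Let $P$ act on each block $a$ as the orthogonal projection whose kernel is the lineality space of $\overline N(F_a,0)$. Define $Q$ in the same way for $G$.

These are convolution operators of finite range, and their symbols $\hat P(\vartheta),\hat Q(\vartheta)$ are orthogonal projections in $\mathbb C^m$. A nonzero vector in the kernel of $\hat P(\vartheta)+\hat Q(\vartheta)$ would lie in both kernels. It would give a nonzero plane wave in $\ker P\cap\ker Q\subset K\cap(-L)$. So the symbol of $P+Q$ has a smooth inverse, whose Fourier coefficients are summable. Hence, for some $C$,

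$$\|u\|_1\le C\|Pu+Qu\|_1\qquad(u\in\ell^1).\tag{12}$$

On each block, the projection of the normal cone is a closed pointed convex cone, on which some linear form dominates the norm. We choose these forms invariantly under translations and compose them with the projections. This gives $g,g'\in\mathbb R^m$ such that, writing $\bar u=\sum_ku_k$,

$$\|Pu\|_1\le\langle g,\bar u\rangle\quad(u\in K\cap\ell^1),\qquad\|Qv\|_1\le\langle g',\bar v\rangle\quad(v\in L\cap\ell^1).$$

Suppose there is a bounded multiplier. By (4) and (5) there are $u^n\in K\cap\ell^1$ and $v^n\in L\cap\ell^1$ with $\|u^n\|_1=1$ and $\|u^n+v^n\|_1\to0$. From (12),

$$\liminf_n\big(\langle g,\bar u^n\rangle+\langle g',\bar v^n\rangle\big)\ge1/C.$$

The constant family with value $\bar u^n$ is the sum of all translates of $u^n$, so it lies in the closed convex cone $K$. Likewise the constant family with value $\bar v^n$ lies in $L$. The sequence $(\bar u^n)$ is bounded and $\bar u^n+\bar v^n\to0$. Any cluster point of $(\bar u^n)$ is therefore nonzero and defines a constant multiplier, a contradiction. $\square$

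Without convexity, the bounded multipliers in Corollary 6.4 cannot be replaced by periodic ones, nor by any effective test.

**Theorem 6.6.** *Consider invariant pairs on $\mathbb Z^2$ in which each $G_b$ is a rational subspace and each $F_a$ is a finite union of rational closed half-spaces with $0$ on their boundaries. No algorithm decides whether $F_2$ and $G_2$ are synergetic, or equivalently allied, at $0$. Some such pair is not synergetic although it has no doubly periodic multiplier.*

*Proof.* Let $\mathcal T$ be a nonempty finite set of Wang tiles, that is, of unit squares with colored sides. As indices take the triples formed by a cell of $\mathbb Z^2$, one of its four sides, and a color. A block of $\mathcal A$ consists of all the indices of one cell. A block of $\mathcal B$ consists of two indices with the same color on facing sides of adjacent cells.

For $t\in\mathcal T$ let $\tau_t$ be the indicator vector of its four pairs (side, color). Put

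$$F_a=\bigcup_{t\in\mathcal T}\{x:\langle\tau_t,x\rangle\le0\},\qquad G_b=\{(s,s'):s+s'=0\}.$$

A Fréchet normal to $F_a$ is normal to one of these half-spaces. Conversely, let $\mathbf 1$ be the vector of ones and let $\varepsilon>0$. The point $\varepsilon(\mathbf 1-\tau_t)$ lies on the boundary of the half-space of $t$ and outside all the others. Hence

$$\overline N(F_a,0)=\bigcup_{t\in\mathcal T}\mathbb R_+\tau_t.$$

A multiplier is thus a nonzero family $u_k=\alpha_k\tau_{t(k)}$, with $\alpha_k\geq0$, which takes equal values on the two indices of each block of $\mathcal B$. Summing over the colors of a side shows that $\alpha_k$ is constant, hence positive. The equalities then say that adjacent tiles match. So the multipliers are precisely the positive multiples of the tilings of the plane by $\mathcal T$, and all of them are bounded.

By Corollary 6.4, the sets $F_2,G_2$ are synergetic if and only if $\mathcal T$ does not tile the plane. Berger [3] proved that this property is undecidable, and that some set of tiles admits tilings but no doubly periodic one. $\square$

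## References

[1] Aldroubi A, Baskakov A, Krishtal I (2008) Slanted matrices, Banach frames, and sampling. J. Funct. Anal. 255:1667–1691

[2] Aubin J-P, Frankowska H, Olech C (1986) Controllability of convex processes. SIAM J. Control Optim. 24:1192–1211

[3] Berger R (1966) The undecidability of the domino problem. Mem. Amer. Math. Soc. 66

[4] Chandler-Wilde SN, Lindner M (2008) Sufficiency of Favard's condition for a class of band-dominated operators on the axis. J. Funct. Anal. 254:1146–1159

[5] Clarke FH (1983) Optimization and nonsmooth analysis. Wiley, New York

[6] Combes JM, Thomas L (1973) Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys. 34:251–270

[7] Ioffe AD (2017) Variational analysis of regular mappings. Springer, Cham

[8] Kruger AY (2005) Stationarity and regularity of set systems. Pacific J. Optim. 1:101–126

[9] Kruger AY, López MA (2012) Stationarity and regularity of infinite collections of sets. J. Optim. Theory Appl. 154:339–369

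[10] Lindner M, Seidel M (2014) An affirmative answer to a core issue on limit operators. J. Funct. Anal. 267:901–917

[11] Mañé R (1977) Characterizations of AS diffeomorphisms. In: Geometry and topology, Lecture Notes in Math. 597, Springer, Berlin, pp. 389–394

[12] Mehlitz P (2019) On the sequential normal compactness condition and its restrictiveness in selected function spaces. Set-Valued Var. Anal. 27:763–782

[13] Mordukhovich BS (2006) Variational analysis and generalized differentiation I. Springer, Berlin

[14] Penot J-P (1998) Cooperative behavior of functions, relations and sets. Math. Meth. Oper. Res. 48:229–246

[15] Pilyugin SYu, Rieger J (2008) Shadowing and inverse shadowing in set-valued dynamical systems. Hyperbolic case. Topol. Methods Nonlinear Anal. 32:151–164

[16] Pilyugin SYu, Tikhomirov S (2010) Lipschitz shadowing implies structural stability. Nonlinearity 23:2509–2515

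[17] Rabinovich V, Roch S, Silbermann B (2004) Limit operators and their applications in operator theory. Birkhäuser, Basel

[18] Rockafellar RT, Wets RJ-B (1998) Variational analysis. Springer, Berlin

[19] Schaefer HH (1974) Banach lattices and positive operators. Springer, Berlin

[20] Shin S, Anitescu M, Zavala VM (2022) Exponential decay of sensitivity in graph-structured nonlinear programs. SIAM J. Optim. 32:1156–1183

[21] Špakula J, Willett R (2017) A metric approach to limit operators. Trans. Amer. Math. Soc. 369:263–308

[22] Sturm K-T (1993) On the $L^p$-spectrum of uniformly elliptic operators on Riemannian manifolds. J. Funct. Anal. 118:442–453

[23] Sun Q (2014) Localized nonlinear functional equations and two sampling problems in signal processing. Adv. Comput. Math. 40:415–458

[24] Tessera R (2010) Left inverses of matrices with polynomial decay. J. Funct. Anal. 259:2793–2813
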